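# The Optimal Activation Width for Compressing Almost Low-rank Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Transformer trained for a transductive task only has to be reproduced on the $n$ nodes of one graph. Shirzad et al. (2024a) considered networks of width $D$ whose embeddings lie within $\varepsilon$ of $d$-dimensional subspaces. They reduced every dimension to $d$, with error $\mathcal O(\varepsilon)$ on all nodes, except the dimension at the activation function. We show that this last dimension can be reduced to the order of

$$k^*=\min\left\{D,\ \sqrt{\frac{dD\log n}{\log\left(2+\frac{D}{d\log n}\right)}}\right\}.$$

For ReLU networks, we prove that this is optimal up to a constant factor when $n\ge D^C$, $C\log^2n\le d\le D/C$ and $\varepsilon\le D^{-C}$, for a sufficiently large constant $C$. The lower bound allows the compressed network to use entirely new weights of any magnitude. Exact rank $d$ therefore permits width $d$, while an arbitrarily small deviation from it can force width $\Omega(\sqrt{dD})$.

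## 1 Introduction

In transductive node classification, a model is trained and evaluated on a single graph. Graph Transformers are widely used for these tasks. A layer of width $D$ with $m$ attention edges costs $\mathcal O(nD^2+mD)$, so once the attention pattern is sparse, the width governs the cost. This motivates replacing a trained network by a narrow one that behaves in the same way on every node.

Shirzad et al. (2024a) studied this question under low-rank assumptions. If the inputs and activations have rank $d$, the network compresses to width $d$ without error (their Proposition 4.1). If they are only within $\varepsilon$ of rank $d$, the attention dimensions still compress to $d$, but the feed-forward block keeps all $D$ neurons (their Theorem 4.2). Sampling $\mathcal O(d\log d)$ neurons handles 99% of the nodes (their Proposition 4.3), but attention can spread the remaining errors to other nodes. Their Appendix C.3.1 gives a matrix on which selecting a single row fails. That example leaves open whether a few more rows, or different neurons, would succeed.

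In this work, we determine how many neurons are needed. We first show that $\mathcal O(k^*)$ of the original neurons suffice for all nodes. Our main result is a matching lower bound against arbitrary networks of the same architecture. For polynomially large graphs and $d\le D^{0.99}$, within the range stated in the abstract, the answer is $\Theta(\sqrt{dD})$. For $d\ge D/\log n$ it is $\Theta(D)$, so keeping all neurons is optimal up to a constant.

To our knowledge, no lower bound against unrestricted compressed networks was known under this assumption. We also show that a polynomial lower bound survives the addition of biases, and that it disappears if the feed-forward block may be deeper.

## 2 Notation & Assumptions

**Graphs.** The graph has $n\ge3$ nodes, with features $x_1,\dots,x_n$. Node $i$ attends to a nonempty set $\mathcal N(i)$.

**Transformer Formulation.** We use the model of Shirzad et al. (2024a). With $h_i^{(0)}=x_i$, layer $\ell$ computes

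$$a_{ij}^{(\ell)}=\operatorname*{softmax}_{j\in\mathcal N(i)}\big(\mathbf W_Kh_j^{(\ell)}\cdot\mathbf W_Qh_i^{(\ell)}\big),\qquad h_i^{(\ell+1/2)}=\sum_{j\in\mathcal N(i)}a_{ij}^{(\ell)}\mathbf W_Vh_j^{(\ell)},$$

$$h_i^{(\ell+3/4)}=\sigma\big(\mathbf W_1h_i^{(\ell+1/2)}\big),\qquad h_i^{(\ell+1)}=\mathbf W_2h_i^{(\ell+3/4)}.$$

Each layer has its own matrices, and $\sigma$ is elementwise and 1-Lipschitz. The reference network $\mathcal T$ has width $D$ and $L$ layers.

A compressed network $\widehat{\mathcal T}$ has the same depth, activation and attention pattern. Its matrices may have any compatible sizes, and it ends with a linear output map. Its *activation width* $k$ is the largest number of rows of any $\widehat{\mathbf W}_1$. Its *error* is $\max_i\|\mathcal T(X)_i-\widehat{\mathcal T}(X)_i\|$.

**Other Notation.** Unmarked vector norms are Euclidean, logarithms are natural, and $k^*=k^*(n,d,D)$ is defined in the abstract. Appendix A lists further symbols.

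**Assumptions.** The layer inputs of $\mathcal T$ have norm at most $\sqrt\alpha$, and its matrices have operator norm at most $\beta$. We treat $\alpha,\beta,L$ as constants and take $d\le\min\{n,D\}$. We place no norm bound on $\widehat{\mathcal T}$.

We call $\mathcal T$ *$(d,\varepsilon)$-almost low-rank* if the features $x_i$ all lie within $\varepsilon$ of a subspace of dimension at most $d$, and the same holds for the activations $h_i^{(\ell+3/4)}$ of each layer. This is the hypothesis of Theorem 4.2 of Shirzad et al. (2024a).

## 3 Reducing the Activation Width Using Row Sampling

Selecting rows commutes with an elementwise activation. It is therefore enough to reconstruct every activation vector linearly from a common set of coordinates. All proofs are in Appendix C.

**Proposition 3.1.** *Let $\mathbf U\in\mathbb R^{D\times d}$ have orthonormal columns, and let $g_1,\dots,g_n$ lie within $\eta$ of their span. There are a row selection matrix $\mathbf S$ with at most $120k^*$ rows and a matrix $\mathbf R$ such that $\|\mathbf{URS}g_i-g_i\|\le5\eta$ for all $i$.*

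The matrix $\mathbf R$ can have a large norm. To keep it from amplifying earlier errors, we apply the proposition to the activations that arise after the earlier layers have been compressed.

**Theorem 3.2.** *Let $\mathcal T$ be $(d,\varepsilon)$-almost low-rank, with $\varepsilon$ sufficiently small in terms of $\alpha,\beta,L$. There is a compressed network with activation width $\mathcal O(k^*)$, all other hidden dimensions $d$, and error $\mathcal O(\varepsilon)$. All its attention scores satisfy $\hat a_{ij}^{(\ell)}/a_{ij}^{(\ell)}=1+\mathcal O(\varepsilon)$.*

## 4 Exploring the Limits of Compression

From here on, $\sigma=\mathrm{ReLU}$.

### 4.1 A Matching Lower Bound

The integer $s$ in the next theorem controls the size of the graph. Taking $s=1$ gives polynomially many nodes.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $1\le s\le D/d$, and put $\Lambda=\log D+s\log\frac{eD}{sd}$. Suppose $d\ge C\Lambda^2$ and $0<\varepsilon\le D^{-C}$. Then there is a one-layer $(d,\varepsilon)$-almost low-rank Transformer of width $D$, with $\alpha=\beta=1$ and at most $e^{C\Lambda}$ nodes, such that every compressed network of activation width $k\le D/4$ has error at least*

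$$\frac{\sqrt{sdD}}{400(k+sd)}\,\varepsilon.$$

The construction takes the neurons to be sign vectors $w\in\{\pm1\}^p$, with $p=\mathcal O(\Lambda)$. If an input has a dominant coordinate, $x_i\ge\sum_{j\ne i}|x_j|$, then

$$\sigma(w\cdot x)=\tfrac12(1+w_i)(w\cdot x).$$

This is quadratic in $w$, so these inputs produce activations of rank at most $p^2$, however many neurons there are.

The same inputs fill $p$ full-dimensional cones. The only hyperplanes through the origin that miss all their interiors are those normal to sign vectors. The target is linear on each cone, so any other neurons of a compressed network must cancel one another. The compressed network is thus forced back onto $k$ of the original hyperplanes, and it must give them large weights. Further nodes, which activate at most $s$ neurons by a total of at most $\varepsilon$, expose those weights.

**Corollary 4.2.** *For every $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Suppose*

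$$n\ge D^{C_\kappa},\qquad C_\kappa\log^2n\le d\le D/C_\kappa,\qquad 0<\varepsilon\le D^{-C_\kappa}.$$

*Then some one-layer $(d,\varepsilon)$-almost low-rank Transformer of width $D$ on $n$ nodes, with $\alpha=\beta=1$, requires activation width at least $k^*/C_\kappa$ for error $\kappa\varepsilon$.*

In particular, no width polynomial in $d$, $\log n$ and $\log(1/\varepsilon)$ suffices in general. The guarantee of Theorem 3.2, like those of Shirzad et al. (2024a), also covers attention scores. For this guarantee, the lower bound holds at every depth.

**Corollary 4.3.** *After increasing $C_\kappa$, the following holds in the same parameter range for every $L\ge2$. There is an $L$-layer $(d,\varepsilon)$-almost low-rank instance, with $\alpha=2$ and $\beta=1$, for which preserving all attention scores within a factor $e^{\pm\kappa\varepsilon}$ requires activation width at least $k^*/C_\kappa$.*

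### 4.2 Compressed Networks with Biases

The model of Section 2 has no biases, and the proof of Theorem 4.1 uses the resulting homogeneity. Without it, the same construction still gives a polynomial bound.

**Theorem 4.4.** *For all sufficiently large $D$ and all $0<\varepsilon\le1/D$, there is a one-layer $(\mathcal O(\log^2D),\varepsilon)$-almost low-rank Transformer of width $D$, with $\alpha=\beta=1$ and $D^{\mathcal O(1)}$ nodes, with the following property. Every compressed network of activation width at most $D^{1/15}$ has error at least $D^{1/40}\varepsilon$, even if it may use biases and skip connections.*

### 4.3 Deeper Feed-forward Blocks

A small set of neurons does contain enough information to recover every node. The lower bounds arise because the architecture reads these neurons out linearly.

**Proposition 4.5.** *If each compressed feed-forward block may have $\mathcal O(\log\log n)$ hidden layers, then Theorem 3.2 holds for ReLU networks with activation width $\mathcal O(d\log(2d)\log n)$.*

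## 5 Conclusion, Limitations & Future Work

In the range of Corollary 4.2, the activation width needed to compress an almost low-rank ReLU Graph Transformer is $\Theta(k^*)$. In the worst case, choosing new neurons saves only a constant factor over selecting existing ones.

Our examples use very sparse attention patterns and polynomially small $\varepsilon$. We make no claim that trained networks resemble them, or that the lower bound holds for full attention. For $L\ge2$, the lower bound relies on preserving attention scores. The optimal width when $d=o(\log^2n)$ and the optimal exponent with biases remain open.

## A Notation Table

| Notation | Definition |
|---|---|
| $D$, $k$ | Reference width and compressed activation width |
| $d$, $\varepsilon$ | Approximate rank and distance from the subspace |
| $p$ | Input dimension of the hard instance |
| $\mathcal C$, $N$ | Set of reference neurons and its size |
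| $r$, $B$ | Number of colors (outputs) and neurons per color |
| $\psi_l$ | Affine function feeding compressed neuron $l$ |
| $M$ | Upper bound on $k$, fixed during the construction |
| $\Gamma$ | Points that constrain the compressed hyperplanes |
| $\Pi$ | Probe points that expose large weights |

## B Related Work

**Compression of Graph Transformers and MLPs.** The closest work is Shirzad et al. (2024a), which extends a query/key dimension bound of Shirzad et al. (2024b). Our probes play the role of the perturbation $\varepsilon I$ in their row selection example. Shirzad and Sutherland (2026) absorb global memory into local weights on a fixed graph, allowing large width.

For MLPs, neurons have been pruned by sensitivity sampling (Baykal et al., 2019), interpolative decompositions (Chee et al., 2022), and randomized greedy methods (El Cheairi et al., 2025). Wang et al. (2026) obtain width $\mathcal O(\log^{d_{in}}(1/\varepsilon))$ for a fixed teacher with analytic activations and input dimension $d_{in}$. These are upper bounds under different assumptions.

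**Theoretical Works.** Proposition 3.1 uses the leverage score estimator (Drineas et al., 2006; Chen and Price, 2019), with a tail bound adapted to small sampling probabilities. Proposition 4.5 is the standard median amplification. Lemma C.3 is a standard dual certificate argument from compressed sensing (Candès and Tao, 2005).

Lower bounds for shallow networks with unrestricted weights appear in Eldan and Shamir (2016) and Shmalo (2026), without a rank constraint on the target's activations. Restricting a ReLU network to a random line, grouping nearby neurons, and recovering their sum by finite differences is a technique of Chen et al. (2021). Lemma C.2 adapts it to a fixed finite set on which the target's activations have low rank.

## C Proofs

### C.1 Proof of Proposition 3.1

We use two known inequalities.

First, suppose independent positive semidefinite $d\times d$ matrices have norms at most $a$, and their sum $\mathbf G$ has mean $I$. Then $\Pr[\lambda_{\min}(\mathbf G)\le1/2]\le de^{-1/(8a)}$ (Tropp, 2012).

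Second, a Bernoulli variable $\omega$ with mean $\pi$ satisfies

$$\mathbb E\,e^{\tau(\omega-\pi)}\le\exp\left(\frac{\tau^2}{2\log(e/\pi)}\right)\qquad(\tau\in\mathbb R).\tag{1}$$

For $\pi\ge e^{-3}$, this follows from Hoeffding's bound $e^{\tau^2/8}$. For smaller $\pi$, it follows from the bound $\exp\frac{(1-2\pi)\tau^2}{4\log((1-\pi)/\pi)}$ (Kearns and Saul, 1998; Berend and Kontorovich, 2013).

*Proof.* Put $k=30k^*$. If $k\ge D$, keep every row. Otherwise, let $u=D/(d\log n)$, so that $u\log(2+u)=900(D/k)^2$. Then $1\le u\le900(D/k)^2$, and hence $\log(2+u)\le\log(2700)\log(eD/k)$. This gives

$$k^2\log(eD/k)\ge100\,dD\log n.\tag{2}$$

Since $\log(eD/k)\le D/k$, we also have $k\ge100d\log n$.

Let $u_j$ be the rows of $\mathbf U$. Keep row $j$ independently with probability

$$\pi_j=\min\{1,\ k\|u_j\|^2/d+k/D\},$$

and let $\omega_j$ indicate this event. At most $4k$ rows are kept with probability at least $1/2$.

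The matrix $\mathbf G=\sum_j(\omega_j/\pi_j)u_ju_j^{\mathsf T}$ has mean $I$. Its random summands have norm at most $d/k$, and its deterministic summands can be split into pieces of at most that norm. Thus $\lambda_{\min}(\mathbf G)>1/2$ except with probability $de^{-k/(8d)}\le n^{-11}$.

Write $g_i=\mathbf U\phi_i+y_i$, where $\mathbf U^{\mathsf T}y_i=0$ and $\|y_i\|\le\eta$. Define $\mathbf R$ by

$$\mathbf{RS}g_i=\mathbf G^{-1}\sum_j\frac{\omega_j}{\pi_j}u_jg_{ij}=\phi_i+\mathbf G^{-1}\sum_{j:\pi_j<1}\Big(\frac{\omega_j}{\pi_j}-1\Big)u_jy_{ij}.$$

Let $Z_i$ be the norm of the last sum. By independence, $\mathbb EZ_i^2\le d\eta^2/k$, so $\mathbb EZ_i\le\eta$.

For $\pi_j<1$, changing $\omega_j$ changes $Z_i$ by at most $c_j$, where $c_j^2=dy_{ij}^2/(k\pi_j)$. The corresponding increment of the Doob martingale of $Z_i$ is $\omega_j-\pi_j$ times a predictable number of magnitude at most $c_j$. By (1), $Z_i-\mathbb EZ_i$ is subgaussian with variance parameter

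$$\sum_{j:\pi_j<1}\frac{dy_{ij}^2}{k\,\pi_j\log(e/\pi_j)}\le\frac{dD\eta^2}{k^2\log(eD/k)}\le\frac{\eta^2}{100\log n}.$$

Here we used $\pi_j\ge k/D$, the monotonicity of $\pi\log(e/\pi)$ on $(0,1]$, and (2). Hence $\Pr[Z_i>2\eta]\le n^{-50}$.

By a union bound, some outcome keeps at most $4k$ rows, has $\|\mathbf G^{-1}\|\le2$, and has $Z_i\le2\eta$ for all $i$. Its reconstruction error is at most $4\eta+\eta$. ∎

### C.2 Proof of Theorem 3.2

We maintain vectors $\hat h_i\in\mathbb R^d$ and a matrix $\mathbf P$ with $\|\mathbf P\hat h_i-h_i^{(\ell)}\|\le\eta_\ell=\mathcal O(\varepsilon)$. Initially, $\hat h_i$ holds the coordinates of the projection of $x_i$ onto the input subspace, and $\eta_0=\varepsilon$. This projection is folded into the first layer.

In layer $\ell$, set $\widehat{\mathbf W}_Q=\widehat{\mathbf W}_V=I$ and $\widehat{\mathbf W}_K=\mathbf P^{\mathsf T}\mathbf W_Q^{\mathsf T}\mathbf W_K\mathbf P$. Each logit changes by at most $\tau=\beta^2\eta_\ell(2\sqrt\alpha+\eta_\ell)$, so each score changes by a factor within $e^{\pm2\tau}$. Therefore

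$$\big\|\mathbf W_V\mathbf P\hat h_i^{(\ell+1/2)}-h_i^{(\ell+1/2)}\big\|\le\beta\eta_\ell+(e^{2\tau}-1)\beta\sqrt\alpha=\mathcal O(\varepsilon).$$

The vectors $g_i=\sigma(\mathbf W_1\mathbf W_V\mathbf P\hat h_i^{(\ell+1/2)})$ are then within $\mathcal O(\varepsilon)$ of $h_i^{(\ell+3/4)}$, and hence of a $d$-dimensional subspace. Apply Proposition 3.1 to them, and set

$$\widehat{\mathbf W}_1=\mathbf S\mathbf W_1\mathbf W_V\mathbf P,\qquad\widehat{\mathbf W}_2=\mathbf R.$$

The layer outputs $\mathbf{RS}g_i$, so the invariant holds for the next layer with $\mathbf W_2\mathbf U$ in place of $\mathbf P$. There are constantly many layers, and the last $\mathbf P$ is the output map. ∎

### C.3 Proof of Theorem 4.1

Let $p\ge2$, and index the coordinates of $\mathbb R^p$ by $0,\dots,p-1$. Call an affine function $\psi$ *normalized* if $\|\nabla\psi\|_\infty=1$. Put $\|\psi\|_*=\|\nabla\psi\|_\infty+|\psi(0)|$, so that

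$$|\psi(x)|\le\max\{1,\|x\|_1\}\,\|\psi\|_*.$$

We identify a vector $w$ with the function $x\mapsto w\cdot x$. The first lemma replaces random shifts by a fixed finite list.

**Lemma C.1.** *For each integer $M\ge1$ there is a set $\Xi_M$ of $(pM)^{\mathcal O(1)}$ points in the unit $\ell_1$ ball with the following property. For any $\gamma>0$ and any at most $M$ normalized functions $\psi_l$, some $\xi\in\gamma\Xi_M$ has $|\psi_l(\xi)|>\gamma/(4pM)$ for all $l$.*

*Proof.* By rescaling, take $\gamma=1$. Under the uniform measure on $[-1/p,1/p]^p$, the slab $\{|\psi|\le1/(4pM)\}$ has measure at most $1/(4M)$ for every normalized $\psi$.

Slabs have VC dimension $\mathcal O(p)$. By uniform convergence (Vapnik and Chervonenkis, 1971), some sample of size $(pM)^{\mathcal O(1)}$ approximates the measure of every slab within $1/(4M)$. Any $M$ of the slabs above cover at most half of this sample. ∎

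Let $Q=\{w\in\{\pm1\}^p:w_0=1\}$ and $\mathcal C\subseteq Q$. Define the *safe cones*

$$\mathcal K_i^\pm=\Big\{x:\pm x_i\ge\sum_{j\ne i}|x_j|\Big\},\qquad\mathcal K_{\rm off}=\{x:w\cdot x\le0\text{ for all }w\in\mathcal C\}.$$

For $w\in\mathcal C$,

$$\sigma(w\cdot x)=\tfrac12(1\pm w_i)(w\cdot x)\ \text{ on }\mathcal K_i^\pm,\qquad\sigma(w\cdot x)=0\ \text{ on }\mathcal K_{\rm off}.\tag{3}$$

Given $\rho>0$ and functions $\psi_1,\dots,\psi_k$, call a point $x$ *clear* if $\|x\|_1\le1$ and $|\psi_l(x)|>18\rho$ for every $l$.

**Lemma C.2 (Rigidity).** *Let $M\ge1$, $0<\rho\le1/(50p)$ and $\Upsilon=22000pM^4/\rho^2$. There is a set $\Gamma$ of at most $2^p(pM/\rho)^{\mathcal O(1)}$ points, each in a safe cone and of $\ell_1$ norm at most $4$, with the following property.*

*For any normalized $\psi_1,\dots,\psi_k$ with $k\le M$, there is a set $\mathcal Y\subseteq\mathcal C$ with $|\mathcal Y|\le k$ such that the following holds. Let $f$ be linear on each safe cone, and let $g=A+\sum_l\theta_l\sigma(\psi_l)$, with $A$ affine and the $\theta_l$ arbitrary reals. If $|f-g|\le E$ on $\Gamma$, then there is a function*

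$$\tilde g(x)=A_0(x)+\sum_{w\in\mathcal Y}\mathbf 1[w\cdot x>0]\,A_w(x),\qquad A_0,A_w\text{ affine},\tag{4}$$

*with $|g-\tilde g|\le\Upsilon E$ at every clear point.*

*Proof.* **Step 1: the set $\Gamma$.** Consider three families of axis-parallel segments:

1. $\{\tau e_j:\rho\le\tau\le3\}$ and its negative, for each $j$.
2. $\{e_i+\tau e_j:|\tau|\le1-\rho\}$, for each $i\ne j$.
3. $\{(w-\tau e_0)/p:p-1\le\tau\le p+1\}$, for each $w\in Q\setminus\mathcal C$.

Their points have $\ell_1$ norm at most $3$, and at most $2$ in the third family. The $\ell_1$ neighborhood of radius $\rho$ of each segment lies in a single safe cone. For the third family, this holds because $w'\cdot x\le-1/p$ on the segment for every $w'\in Q\setminus\{w\}$.

Put $\delta=\rho^2/(1000pM^3)$. On each segment, place a grid of $\mathcal O(1/\delta)$ points with spacing at most $\delta$, including both endpoints. Let $\Gamma$ consist of all points $x+\xi$ and $x+\xi+\delta e_i$, where $x$ is a grid point, $\xi\in\frac\rho2\Xi_{M^2}$ and $0\le i<p$. These points are within $\rho$ of their segment, and their number is as claimed.

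**Step 2: clusters.** Join $l$ and $l'$ if $\|\psi_l-\psi_{l'}\|_*\le\rho/M$ or $\|\psi_l+\psi_{l'}\|_*\le\rho/M$. Call the connected components *clusters*, and choose one member $\psi_P$ of each cluster $P$.

Since $\sigma(-\psi)=\sigma(\psi)-\psi$, we may negate any $\psi_l$ by changing $A$. Doing so along spanning trees, we arrange that

$$\|\psi_l-\psi_P\|_*\le\rho\qquad(l\in P).\tag{5}$$

Call $P$ *caught* if some segment, with direction $e_j$, satisfies $|\partial_j\psi_P|\ge3/4$ and has $\psi_P\le-5\rho$ at one endpoint and $\psi_P\ge5\rho$ at the other.

**Step 3: clusters that are not caught.** Suppose $P$ is not caught. Choose $\psi\in\{\psi_P,-\psi_P\}$ and $j$ with $\partial_j\psi=1$. The first family of segments shows that $|\psi(0)|\notin[6\rho,3-5\rho]$.

If $|\psi(0)|>3-5\rho$, then $\psi_P$ has constant sign on the unit $\ell_1$ ball. Call such a cluster *idle*.

Otherwise, $|\psi(0)|<6\rho$. The second family gives $|\partial_i\psi+\psi(0)|>1-6\rho$ for all $i\ne j$. Hence every $|\partial_i\psi|$ lies in $(1-12\rho,1]$. For some $w\in Q$ and some choice of sign,

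$$\|\psi_P\mp w\|_*<18\rho.\tag{6}$$

If $w\notin\mathcal C$, then $w\cdot x$ runs from $1/p$ to $-1/p$ along its segment in the third family. Since $1/p-36\rho\ge5\rho$ and $1-12\rho\ge3/4$, that segment would catch $P$. Thus $w\in\mathcal C$.

Let $\mathcal Y$ be the set of vectors $w$ obtained in this way. It has at most $k$ elements and depends only on the $\psi_l$.

**Step 4: isolating a caught cluster.** Let $P$ be caught by a segment through $x^*$ with direction $e_j$. For $l\in P$ and $l'\notin P$, put

$$\mu=\frac{\partial_j\psi_{l'}}{\partial_j\psi_l},\qquad\chi=\psi_{l'}-\mu\psi_l,\qquad\nu=\|\nabla\chi\|_\infty.$$

By (5), $|\mu|\le2$. The function $\chi$ is constant in direction $e_j$. Lemma C.1 gives one $\xi\in\frac\rho2\Xi_{M^2}$ such that $|\chi(x^*+\xi)|>\nu\rho/(8pM^2)$ for all pairs with $\nu>0$. We claim that on the segment shifted by $\xi$,

$$\text{no point has }|\psi_l|\le2\delta\text{ and }|\psi_{l'}|\le2\delta\text{ with }l\in P,\ l'\notin P.\tag{7}$$

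At such a point $x$, we would have $|\chi(x)|\le6\delta$. This gives $\nu\le48pM^2\delta/\rho=0.048\rho/M$. Both functions are normalized, so $\big|1-|\mu|\big|\le\nu$.

The function $\psi_{l'}-\operatorname{sign}(\mu)\psi_l$ therefore has gradient of $\ell_\infty$ norm at most $2\nu$, and magnitude at most $4\delta$ at $x$. As $\|x\|_1\le4$, its $\|\cdot\|_*$ norm is at most $4\delta+10\nu<\rho/M$. This would put $l'$ in $P$, which proves (7).

**Step 5: caught clusters cancel.** Order the shifted grid so that $\psi_P$ increases. Every member of $P$ is below $-\delta$ at the first point and above $\delta$ at the last, because $5\rho-3\rho-\rho/2>\delta$.

Call a grid point *blocked* if $|\psi_l|\le\delta$ there for some $l\in P$. Each $l$ blocks consecutive points, so there are at most $|P|$ maximal runs of blocked points.

Fix a run, and let $x^-$ and $x^+$ be the grid points just before and after it. At every grid point from $x^-$ to $x^+$, some member of $P$ has magnitude at most $2\delta$. By (7), every nonmember has magnitude greater than $2\delta$ at these points, and so keeps its sign.

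At $x^\pm$, all $k$ functions have magnitude greater than $\delta$. Consequently, $g$ agrees at $x^\pm$ and at every $x^\pm+\delta e_i$ with the affine function

$$g^\pm=A+\sum_l\theta_l\,\mathbf 1[\psi_l(x^\pm)>0]\,\psi_l.$$

These points belong to $\Gamma$ and to one safe cone, on which $f$ equals a linear function $f^\circ$. Hence $\|\nabla(g^\pm-f^\circ)\|_\infty\le2E/\delta$. On the unit $\ell_1$ ball, it follows that $|g^\pm-f^\circ|\le E+10E/\delta\le11E/\delta$.

If a member of $P$ changes sign between adjacent grid points, it blocks both. Each member therefore changes sign within exactly one run, and

$$\sum_{\text{runs}}(g^+-g^-)=\sum_{l\in P}\theta_l\psi_l.$$

The right side thus has magnitude at most $22|P|E/\delta$ on the unit $\ell_1$ ball.

**Step 6: conclusion.** At a clear point, (5) shows that all members of a cluster have the same sign. The cluster contributes $\mathbf 1[\psi_P>0]\sum_{l\in P}\theta_l\psi_l$ to $g$.

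Dropping all caught clusters costs at most $22ME/\delta=\Upsilon E$. For an idle cluster, the indicator is constant. For any other cluster, (6) shows that at clear points it equals either $\mathbf 1[w\cdot x>0]$ or $1-\mathbf 1[w\cdot x>0]$, according to the sign in (6). The remaining sum has the form (4). ∎

Next, we choose neurons so that any small subset can be activated alone.

**Lemma C.3.** *For $1\le s\le B$, there are distinct vectors $v_1,\dots,v_B\in\{\pm1\}^{p'}$, with $s\le p'=\mathcal O(s\log(eB/s))$, having the following property. For every $J\subseteq[B]$ with $|J|\le s$, some $q_J$ satisfies $\|q_J\|_1\le2\sqrt s$ and $|q_J\cdot v_j-\mathbf 1_J(j)|\le1/4$ for all $j$.*

*Proof.* For $p'$ of this order, there is a matrix $\mathbf A=[v_1\cdots v_B]/\sqrt{p'}$ with $\big|\|\mathbf Ay\|^2-\|y\|^2\big|\le\|y\|^2/5$ for all $2s$-sparse $y$ (Baraniuk et al., 2008). By polarization, $|\mathbf Ay\cdot\mathbf Ay'|\le\|y\|\|y'\|/5$ for $s$-sparse vectors with disjoint supports.

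Split an arbitrary $y$ into blocks $y^0,y^1,\dots$ of $s$ coordinates, in decreasing order of magnitude. Then $\sum_{i\ge1}\|y^i\|\le\|y\|_1/\sqrt s$, and

$$\tfrac45\|y^0\|^2\le\mathbf Ay^0\cdot\Big(\mathbf Ay-\sum_{i\ge1}\mathbf Ay^i\Big)\le\|y^0\|\Big(\sqrt{6/5}\,\|\mathbf Ay\|+\frac{\|y\|_1}{5\sqrt s}\Big).$$

Hence $\mathbf 1_J\cdot y\le\sqrt s\|y^0\|\le2\sqrt s\|\mathbf Ay\|+\|y\|_1/4$. The last expression is the support function of the compact convex set

$$\{\mathbf A^{\mathsf T}q+\zeta:\|q\|\le2\sqrt s,\ \|\zeta\|_\infty\le1/4\},$$

so this set contains $\mathbf 1_J$. Take $q_J=q/\sqrt{p'}$ for the corresponding $q$. Singleton sets $J$ show that the $v_j$ are distinct. ∎

**The instance.** The construction has integer parameters $t\ge0$, $B\ge s$ and $M\ge1$, and real parameters $\gamma,\lambda'\in(0,1/4]$. Put $r=2^t$, $N=rB$ and $p=1+t+p'$. Our choices will satisfy $N,p\le D$.

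For each *color* $c\in\{\pm1\}^t$, let

$$\mathcal C_c=\{(1,c,v_j):j\in[B]\},\qquad f_c(x)=\sum_{w\in\mathcal C_c}\sigma(w\cdot x),$$

and let $\mathcal C=\bigcup_c\mathcal C_c$.

Each node attends only to itself. Set $\mathbf W_Q=\mathbf W_K=0$, and let $\mathbf W_V$ be the inclusion of $\mathbb R^p$ in $\mathbb R^D$. The rows of $\mathbf W_1$ are $w/\sqrt{pN}$ for $w\in\mathcal C$, and the rows of $\mathbf W_2$ are $\mathbf 1_{\mathcal C_c}/\sqrt B$. Both matrices are padded with zeros. All operator norms are at most $1$, and output coordinate $c$ is $f_c(x)/\sqrt{pNB}$.

Define the *centers*

$$z_c=(1-t,\ c,\ 0),\qquad z_{c,J}=(-2-2t,\ 2c,\ 4q_J)\quad(|J|\le s).$$

If $w=(1,c',v_j)$ and $c'$ differs from $c$ in $H$ positions, then

$$w\cdot z_c=1-2H,\qquad w\cdot z_{c,J}=-2-4H+4q_J\cdot v_j.$$

Thus $z_c$ activates exactly $\mathcal C_c$, and $z_{c,J}$ activates exactly $\{(1,c,v_j):j\in J\}$. The active values lie in $[1,3]$, and the others are at most $-1$. Every center has $\ell_1$ norm at most $8p$.

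For each center $z$ and each $\xi\in\gamma\Xi_{2M}$, form the pair of *probes*

$$\frac{z+\xi}{9p},\qquad\frac{z+\xi+e_0/2}{9p}.$$

They lie in the unit $\ell_1$ ball and activate the same neurons as $z$. Let $\Pi$ be the set of all probes.

Take $\Gamma$ from Lemma C.2, with $\rho=\gamma/(1296p^2M)$. The node features are the points of

$$\lambda\Pi\ \cup\ \lambda'\Gamma,\qquad\lambda=\frac{9p\,\varepsilon}{4}\sqrt{\frac{pN}{s}}.$$

They have norm at most $1$ whenever $\lambda\le1$.

**The rank condition.** The features have rank at most $p$. Let $\mathcal S\subseteq\mathbb R^{\mathcal C}$ be spanned by the vectors $(w_iw_j)_{w\in\mathcal C}$ and the indicators $\mathbf 1_{\mathcal C_c}$. Then $\dim\mathcal S\le p^2+r$. Since $w_0=1$, this space also contains $(w\cdot x)_{w\in\mathcal C}$ for every $x$. There are three kinds of nodes to check:

- On $\lambda'\Gamma$, the activations lie in $\mathcal S$ by (3).
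- At a scaled probe of $z_{c,J}$, at most $s$ activations are nonzero. Each is at most $4\lambda/(9p\sqrt{pN})=\varepsilon/\sqrt s$, so the vector has norm at most $\varepsilon$.
- At a scaled probe of $z_c$, the vector is within $\gamma\varepsilon\sqrt{B/s}/4$ of a multiple of $\mathbf 1_{\mathcal C_c}$. If $t=0$, all neurons are active and the vector lies in $\mathcal S$.

The instance is therefore $(p^2+r,\varepsilon)$-almost low-rank if $\gamma\le1/\sqrt B$ or $t=0$.

**Lemma C.4.** *Let $\psi_1,\dots,\psi_k$ be normalized, with $k\le\min\{M,N/2\}$, and take $\mathcal Y$ from Lemma C.2. There is a color $c$ such that every $\tilde g$ of the form (4) satisfies*

$$|f_c(x)-\tilde g(x)|\ge\frac{sN}{144p(k+rs)}$$

*at some clear point $x\in\Pi$.*

*Proof.* For each center $z$, apply Lemma C.1 to the $2k$ normalized functions

$$\xi\mapsto9p\,\psi_l\big((z+\xi+\tau e_0)/(9p)\big),\qquad\tau\in\{0,1/2\}.$$

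This gives a pair of probes at which every $|\psi_l|$ exceeds $\gamma/(72p^2M)=18\rho$. Both are clear. For a function $F$, let $\Delta_zF$ be its value at the second probe minus its value at the first.

Choose $c$ with $k_c=|\mathcal Y\cap\mathcal C_c|\le k/r\le B/2$. Partition $\{j:(1,c,v_j)\in\mathcal Y\}$ into $G=\lceil k_c/s\rceil$ sets $J_1,\dots,J_G$ of size at most $s$. Define

$$\mathcal L(F)=\Delta_{z_c}F-\sum_{a=1}^G\Delta_{z_{c,J_a}}F+(G-1)\Delta_{z_{c,\emptyset}}F.$$

Every pair of probes differs by $e_0/(18p)$, so $\mathcal L$ annihilates affine functions. A term of (4) with $w\in\mathcal C_c$ contributes equally at $z_c$ and at exactly one $z_{c,J_a}$, and nowhere else. Terms of other colors vanish at all these probes. Thus $\mathcal L(\tilde g)=0$.

On the other hand,

$$\mathcal L(f_c)=\frac{B-k_c}{18p}\ge\frac{B}{36p}.$$

The absolute coefficients of the point evaluations in $\mathcal L$ sum to at most $2(1+G+|G-1|)\le4(1+k/(rs))$. Dividing gives the claim. ∎

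*Proof of the theorem.* Let $r=2^t$ be the power of two in $(d/4,d/2]$, and set

$$B=\lfloor D/r\rfloor,\qquad M=D,\qquad\gamma=\frac1{4\sqrt B},\qquad\lambda'=\frac14.$$

Then $s\le B\le4D/d$, $D/2\le N\le D$ and $p=\mathcal O(\Lambda)$. For large $C$, we have $p^2\le d/2$, so the rank condition holds. The number of nodes is at most $\big(2^p+(eB/s)^s\big)D^{\mathcal O(1)}=e^{\mathcal O(\Lambda)}$. Both $\Upsilon$ and $\lambda/\varepsilon$ are $D^{\mathcal O(1)}$, so for large $C$ we also have $\lambda\le1/(4\Upsilon)$.

Consider a compressed network of activation width $k\le D/4$ and error $E$. All its attention scores equal $1$. Its output coordinates are therefore linear combinations of the same at most $k$ functions $\sigma(\psi_l)$, with each $\psi_l$ linear and, after rescaling, normalized.

Take $c$ from Lemma C.4. Let $g$ be output coordinate $c$ multiplied by $\sqrt{pNB}$, and put $E'=\sqrt{pNB}\,E$. Both $f_c$ and $g$ are positively homogeneous. Hence $|f_c-g|\le4E'$ on $\Gamma$, and $|f_c-g|\le E'/\lambda$ on $\Pi$. Lemmas C.2 and C.4 give

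$$\frac{sN}{144p(k+rs)}\le\frac{E'}\lambda+4\Upsilon E'\le\frac{2E'}\lambda=\frac{8\sqrt{sB}\,E}{9p\,\varepsilon}.$$

Using $N=rB$ and $rN\ge dD/8$, we conclude that

$$E\ge\frac{\sqrt{srN}}{128(k+rs)}\,\varepsilon\ge\frac{\sqrt{sdD}}{400(k+sd)}\,\varepsilon.\qquad∎$$

The proof used only a separate error bound for each output coordinate. We rely on this in Section C.5.

### C.4 Proof of Corollary 4.2

Put $b=D/d$, $u=b/\log n$, and

$$s^*=\frac{(k^*)^2}{dD}=\min\Big\{b,\ \frac{\log n}{\log(2+u)}\Big\}.$$

We have $s^*\log(eb/s^*)\le3\log n$. If $u\le1$, the left side is at most $b\le\log n$. If $u>1$, then $\log(eb/s^*)=\log(eu\log(2+u))\le3\log(2+u)$.

Take $s=\lceil\vartheta s^*\rceil$, with $0<\vartheta<1$. The parameter of Theorem 4.1 then satisfies

$$\Lambda\le3\vartheta\log(e/\vartheta)\log n+3\log D,$$

and $s/b\le\vartheta+1/C_\kappa$. Choose $\vartheta$ small and then $C_\kappa$ large, so that Theorem 4.1 applies, $e^{C\Lambda}\le n$, and $s/b\le(800\kappa)^{-2}$. Duplicate nodes until there are exactly $n$.

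The last inequality gives $sd\le\sqrt{sdD}/(800\kappa)$. Error at most $\kappa\varepsilon$ therefore forces either $k>D/4\ge k^*/4$, or

$$k\ge\frac{\sqrt{sdD}}{800\kappa}\ge\frac{\sqrt\vartheta}{800\kappa}\,k^*.\qquad∎$$

### C.5 Proof of Corollary 4.3

Start with the instance of Corollary 4.2 for $4\kappa$ and parameters $(\lfloor\sqrt n\rfloor,\lfloor d/2\rfloor,\lfloor D/2\rfloor)$. This changes $k^*$ by a constant factor. Write $F_c(x)$ for its outputs, add a node with feature $0$, and call all these nodes *old*.

Append $r$ input coordinates, equal to zero on old nodes. Pass them through $r$ new neurons to $r$ new outputs. For each color $c$, add:

- a self-attending *mirror* of each old node $i$, with feature $(-x_i,e_c)$;
- one *hub* with feature $0$, attending to all old nodes and their mirrors of color $c$.

There are at most $n$ nodes, and we pad with isolated self-attending zero nodes.

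Attention in the first layer is uniform, so hub $c$ receives $(0,e_c/2)$. The rank condition holds at mirrors because $\sigma(-w\cdot x)=\sigma(w\cdot x)-w\cdot x$ and $(w\cdot x)_w\in\mathcal S$. The new coordinates add only $r\le d/2$ dimensions.

In the second layer, let the queries be the new outputs and the keys be the old outputs. Set all remaining weights to zero. The logit of hub $c$ on old node $i$ is then $F_c(x_i)/2$.

In a compressed network, the query of hub $c$ is a fixed vector. Its logit on old node $i$ is therefore $G_c(x_i)/2$, where $G_c$ is a linear combination of the first-layer neurons. Both $F_c$ and $G_c$ vanish at $0$.

Compare the hub's score on node $i$ with its score on the old zero node. Preserving both within $e^{\pm\kappa\varepsilon}$ gives $|F_c(x_i)-G_c(x_i)|\le4\kappa\varepsilon$, for every $c$ and $i$. The coordinatewise lower bound of Sections C.3 and C.4 now applies. ∎

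### C.6 Proof of Theorem 4.4

Use the instance of Section C.3 with

$$t=0,\quad s=1,\quad B=N=D,\quad M=\lfloor D^{1/15}\rfloor,\quad\gamma=1/4,\quad\lambda'=\lambda.$$

Here $p=\mathcal O(\log D)$, and $\lambda\le1/4$ for large $D$. The instance has $D^{\mathcal O(1)}$ nodes and approximate rank $\mathcal O(\log^2D)$. Also, $\Upsilon=\mathcal O(p^5M^6)$.

Suppose a compressed network with $k\le M$ has error $E$. Let $g(x)$ be its output on feature $\lambda x$, in the coordinate of the only color $c$, multiplied by $\sqrt{pNB}/\lambda$. Even with biases and skip connections, $g$ has the form required by Lemma C.2.

By the homogeneity of $f_c$ alone, $|f_c-g|\le4\sqrt D\,E/(9p\varepsilon)$ on $\Gamma\cup\Pi$. Lemmas C.2 and C.4 give

$$\frac{D}{144p(M+1)}\le(1+\Upsilon)\frac{4\sqrt D\,E}{9p\,\varepsilon}.$$

Hence $E/\varepsilon=\Omega\big(\sqrt D/(p^5M^7)\big)=\Omega(D^{1/30}/\log^5D)$, which exceeds $D^{1/40}$ for large $D$. ∎

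### C.7 Proof of Proposition 4.5

It suffices to replace the linear decoder of Proposition 3.1, since the induction in Section C.2 is then unchanged.

Run the sampling of Section C.1 with $k=100d\log(2d)$. If more than $40k$ rows are selected or $\mathbf G$ is singular, discard the sample and return $0$. For each fixed $i$, Markov's inequality, the matrix bound and $\mathbb EZ_i^2\le d\eta^2/k$ show that the estimate is within $2\eta$ of $\phi_i$ with probability at least $0.9$.

Take an odd number $T=\mathcal O(\log n)$ of independent samples. By Hoeffding's inequality and a union bound, there is an outcome in which every node has at least $3T/4$ such good estimates.

Let $\bar\phi_i$ be the coordinatewise median. In each coordinate, at least $T/4$ good estimates have error at least that of the median. Summing squares over the coordinates gives

$$\tfrac T4\|\bar\phi_i-\phi_i\|^2\le T(2\eta)^2,$$

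so $\|\mathbf U\bar\phi_i-g_i\|\le5\eta$.

The first hidden layer holds the $\mathcal O(kT)$ sampled neurons, and each estimate is linear in them. Sorting networks on $T$ inputs have depth $\mathcal O(\log T)$ (Ajtai et al., 1983). Each wire and comparator uses constantly many ReLUs, since $b=\sigma(b)-\sigma(-b)$, $\max(a,b)=b+\sigma(a-b)$ and $\min(a,b)=a-\sigma(a-b)$. The $d$ medians therefore need $\mathcal O(\log\log n)$ further layers of width $\mathcal O(dT)$. ∎
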